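# Wide ReLU Networks Are Gaussian on up to $n^{2/3}$ Grid Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian processes routinely stand in for wide neural networks, both in Bayesian inference and in the study of initialization. Central limit theorems justify this on a fixed set of inputs, with total variation error of order $1/n$ at width $n$, but they do not determine how large that set may be. We settle this question for ReLU networks of any fixed depth and input dimension. On $p$ evenly spread inputs, the total variation distance between the network and its Gaussian limit is of order $\min\{1,p^{3/2}/n\}$, and it tends to one when $p^{3/2}/n\to\infty$. The exponent depends on neither depth nor dimension. Width far above the number of inputs is therefore not enough. On the other hand, the approximation holds at widths where the network, conditioned on its hidden layers, is almost singular with respect to the limit.

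## 1 Introduction

A neural network with independent Gaussian weights converges to a Gaussian process (GP) as its width grows [1–3]. This limit replaces an intractable prior by one with closed-form posteriors.

Total variation (TV) is the natural measure of the resulting error, since it controls the probability of every event under every observation model. For a fixed finite set of inputs, Celli and Peccati [7] obtained the optimal rate $1/n$. Data sets grow along with networks, however, and to our knowledge the sharp dependence on the number of inputs has remained open.

**The role of resolution.** A finite ReLU network is piecewise affine and its limit is not, so a fine enough grid tells them apart. A heuristic for one hidden layer on an interval suggests how fine. Each of the $p$ second differences on the grid collects about $n/p$ kinks, and so has excess kurtosis of order $p/n$. With $p$ such variables, a kurtosis of order $p^{-1/2}$ is detectable. This points to a transition at $n\approx p^{3/2}$. In higher dimensions each kink crosses the whole domain, and in deep networks each layer moves the kinks of the next, so this picture of nearly independent cells breaks down.

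**What the known bounds miss.** The network is Gaussian given its hidden layers, and the bounds of [6, 7] rest on comparing its conditional covariance with the limit kernel. Their constants depend on $p$ and on the smallest eigenvalue of the kernel matrix. Even after whitening, the covariance error is large in Frobenius norm when $p^{3/2}\ll n\ll p^2$ (Remark 4.4). Reaching the threshold requires cancellation between different draws of the hidden layers.

**Contributions.**

1. For all $\delta$-separated inputs in $[0,1]^d$, we bound the TV distance by $C\delta^{-3d/2}/n$. On a grid this is $Cp^{3/2}/n$.
2. We give a matching lower bound, with no logarithmic gap. An explicit quartic statistic separates the network from the GP with vanishing error when $p\gg n^{2/3}$.
3. We transfer the upper bound to Bayesian posteriors under arbitrary likelihoods, including noiseless observations.

## 2 Related work

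**Fixed sets of inputs.** Basteri and Trevisan [4] proved a Wasserstein rate of $n^{-1/2}$, which Trevisan [6] improved to $1/n$. Favaro et al. [5] obtained the optimal TV rate at one input, and an $n^{-1/2}$ bound in convex distance at several. Celli and Peccati [7] extended the TV rate to any fixed number of inputs. Celli [8] treats non-Gaussian weights and tracks the hyperparameters.

**Function spaces.** Rates for the whole random field are known in transport and related metrics [5, 9, 10]. These metrics do not control TV. Burt et al. [11] showed that Kullback–Leibler divergences in function space are typically infinite for finite parametric models.

**Growing data sets.** Work on Bayesian networks in the proportional regime uses $p/n$ to measure the departure from the GP [12, 13]. Li and Woodruff [14] give TV bounds for linear networks with many inputs. Our result shows that for ReLU priors on low-dimensional data, the departure in TV occurs while $p/n$ still tends to zero.

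**Techniques.** The Sobolev description of ReLU kernels goes back to Bach [15] and Bietti and Bach [16]. We prove the version we need, with biases in all layers. We also use the second-moment method for mixtures [17], in its form for covariance testing [18], and smooth atomic decompositions [19]. That fourth cumulants carry the leading finite-width non-Gaussianity is well known [20].

## 3 Background

### 3.1 Random ReLU networks

Fix $d,L\ge1$ and $c_b,c_w>0$, and let $\sigma(t)=\max(t,0)$. The network has $L$ hidden layers of width $n$:
$$z_i^1(x)=b_i^1+\sum_{j\le d}w^1_{ij}x_j,\qquad u_i^\ell=\sigma(z_i^\ell),\qquad z_i^{\ell+1}=b_i^{\ell+1}+\sum_{j\le n}w_{ij}^{\ell+1}u_j^\ell .$$
Its output is $f=z_1^{L+1}$. All parameters are independent centered Gaussians. Biases have variance $c_b$, first-layer weights $c_w/d$, and other weights $c_w/n$.

Given the first $\ell$ layers, the $z_i^{\ell+1}$ are independent GPs with covariance
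$$\hat K_\ell=c_b+\frac{c_w}{n}\sum_{j}u_j^\ell\otimes u_j^\ell,\qquad (u\otimes u)(x,y)=u(x)u(y).$$
Set $\hat K_0=K_0=c_b+c_w\,x\cdot y/d$. For a covariance kernel $A$, let $T(A)=c_b+c_w\mathbb E[\sigma(z)\otimes\sigma(z)]$ with $z\sim\mathrm{GP}(0,A)$. The infinite-width limit is $f_\infty\sim\mathrm{GP}(0,K_L)$, where $K_\ell=T(K_{\ell-1})$.

The arc-cosine formula [21] reads
$$T(A)=c_b+\frac{c_w}{2}\big(A+G(A)\big),\qquad G(A)=\frac{D-A\arg(A+iD)}{\pi},\tag{1}$$
where $D(x,y)^2=A(x,x)A(y,y)-A(x,y)^2$ and $D\ge0$. Since $\sigma(t)=(t+|t|)/2$ and the two parts are uncorrelated,
$$T(A)\succeq (c_w/4)A.\tag{2}$$

### 3.2 Distances between Gaussian laws

For matrices, $\|\cdot\|_k$ is the Schatten $k$-norm, so $\|\cdot\|_2$ is the Frobenius norm. The squared Hellinger distance $d_H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ is jointly convex, and $d_{\rm TV}^2\le d_H^2\le\chi^2$.

The Hellinger affinity of $\mathcal N(0,\Sigma_1)$ and $\mathcal N(0,\Sigma_2)$ is $\prod_i(2\sqrt{\lambda_i}/(1+\lambda_i))^{1/2}$, where the $\lambda_i$ are the eigenvalues of $\Sigma_1^{-1}\Sigma_2$. Hence
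$$d_H^2\big(\mathcal N(0,\Sigma_1),\mathcal N(0,\Sigma_2)\big)\le8\|\Sigma_1-\Sigma_2\|_2^2\quad\text{if }\Sigma_1\succeq I/2.\tag{3}$$
If $S,S'$ are independent copies of a symmetric random matrix with operator norm at most $1/2$, Gaussian integration gives
$$1+\chi^2\big(\mathbb E\,\mathcal N(0,I+S)\,\big\|\,\mathcal N(0,I)\big)=\mathbb E\det(I-SS')^{-1/2}.\tag{4}$$

## 4 Gaussian approximation on many inputs

### 4.1 Problem setting

Let $0<\delta\le1$. A set $\mathcal X=\{x_1,\dots,x_p\}\subset[0,1]^d$ is *$\delta$-separated* if its points are at mutual distance at least $\delta$. It has *density $\rho$* if also $p\ge\rho\delta^{-d}$. Regular grids are examples, as are subsets containing a fixed fraction of a grid. We study
$$\mathrm{TV}(n,\mathcal X)=d_{\rm TV}\big(f|_{\mathcal X},f_\infty|_{\mathcal X}\big).$$

### 4.2 Singularity in function space

The following elementary observation, in the spirit of [11], shows why some separation is necessary.

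**Proposition 4.1.** *For every $n$, the laws of $f$ and $f_\infty$ on $C([0,1]^d)$ are mutually singular. Moreover, $\sup_{|\mathcal X|=3}\mathrm{TV}(n,\mathcal X)=1$.*

*Proof.* Fix an interior point $x$ and a direction $e$. Almost surely no preactivation vanishes at $x$, so $f(x+e/k)-2f(x)+f(x-e/k)=0$ for all large $k$. For $f_\infty$, each of these differences is a nondegenerate Gaussian by Lemma A.2(c). ∎

### 4.3 Guarantees on separated inputs

**Theorem 4.2.** *There is $C=C(d,L,c_b,c_w)$ such that, for every $n$ and every $\delta$-separated $\mathcal X$,*
$$\mathrm{TV}(n,\mathcal X)\le d_H\big(f|_{\mathcal X},f_\infty|_{\mathcal X}\big)\le C\,\frac{\delta^{-3d/2}}{n}.$$

*Proof sketch.* After whitening, $\hat K_L-K_L$ is a martingale with one increment per neuron, plus a small remainder. A multiscale decomposition shows that each increment is spread over many directions on average. The martingale is then small in Schatten 4-norm and nearly orthogonal to an independent copy, which is what (4) requires. Appendices A.1–A.5 contain the full proof. ∎

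### 4.4 The critical resolution

**Theorem 4.3.** *Fix $\rho>0$. There are $c,C,n_0>0$, depending only on $d,L,c_b,c_w,\rho$, such that for $n,p\ge n_0$ and every $\mathcal X$ of density $\rho$,*
$$c\min\{1,p^{3/2}/n\}\le\mathrm{TV}(n,\mathcal X)\le C\min\{1,p^{3/2}/n\}.$$
*If $n\to\infty$ and $p^{3/2}/n\to\infty$, then $\mathrm{TV}(n,\mathcal X)\to1$.*

*Proof sketch.* We average the fourth Hermite polynomial of the whitened output over the directions of first-layer features. Inequality (2) shows that later layers cannot cancel the contribution of a first-layer neuron in its own direction. The statistic has bounded variance under the GP and mean of order $p^{3/2}/n$ under the network. Appendix A.6 contains the full proof. ∎

**Remark 4.4.** Suppose $p^{3/2}\ll n\ll p^2$ at fixed density. By (16), (17) and Lemma A.7, the whitened error $K_L^{-1/2}\hat K_LK_L^{-1/2}-I$ tends to zero in operator norm, while its squared Frobenius norm is at least $cp^2/n\to\infty$, in probability. By the affinity formula, the law of $f|_{\mathcal X}$ given the hidden layers is at TV distance $1-o(1)$ from the GP. The mixture of these laws is nevertheless at distance $o(1)$.

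### 4.5 Consequences for Bayesian inference

**Corollary 4.5.** *Let $\mathcal X$ be $\delta$-separated, and let data $Y$ be generated from the function values on $\mathcal X$ by any Markov kernel. Let $\Pi_n(\cdot\mid Y)$ and $\Pi_\infty(\cdot\mid Y)$ be the posteriors of these values under the network and GP priors. With $Y$ drawn from either model,*
$$\mathbb E\,d_{\rm TV}\big(\Pi_n(\cdot\mid Y),\Pi_\infty(\cdot\mid Y)\big)\le2C\delta^{-3d/2}/n.$$

*Proof.* The two joint laws are within $\mathrm{TV}(n,\mathcal X)$, and so are their $Y$-marginals. Replace one marginal by the other and apply the triangle inequality. ∎

The set $\mathcal X$ may include unobserved test inputs, so the corollary covers predictive distributions.

## 5 Limitations

Depth and input dimension are fixed, and we do not track how the constants depend on them. The proof uses ReLU activations, Gaussian parameters and a positive bias variance. Independent random inputs contain unusually close pairs, and we do not claim that Theorem 4.2 is sharp for them. The lower bound concerns exact function values, and observation noise may hide the difference it detects.

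## 6 Discussion

On evenly spread inputs, the GP limit of a ReLU network is accurate in total variation exactly when $p=o(n^{2/3})$. The obstruction already arises from the kinks of the first layer, and further layers neither remove it nor worsen its order. Other activations and random designs are natural next cases.

## Appendix A: Proofs

Put
$$P=\delta^{-d},\qquad\varepsilon=P^{3/2}/n.$$
Separation gives $p\lesssim P$. We assume $n\ge P$: otherwise Theorem 4.2 is trivial, and Theorem 4.3 will be reduced to this case. Implicit constants depend on $d,L,c_b,c_w$ and on moment orders, but never on $n,\delta,\mathcal X$. We write $\mathbb E_k$ for expectation given the first $k$ layers.

Fix a smooth compactly supported $\chi_0$ equal to one on $[0,1]^d$. Let $\Omega$ be a closed ball, depending only on $d$, that contains the 4-neighborhoods of the supports of all cutoffs below.

### A.1 Sobolev estimates

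Let $H=H^\tau(\mathbb R^d)$ with $\tau=(d+3)/2$. For a cube $Q$ of side $s\le1$, let $Q^*$ be the concentric cube of side $40ds$. A *bump on $Q$* is a smooth function $\chi$ supported in $Q^*$ with $|\partial^\alpha\chi|\le s^{-|\alpha|}$ for $|\alpha|\le d+4$. We use three facts.

- **(H1)** Functions in the unit ball of $H$ are uniformly bounded, with uniformly bounded and $\frac12$-Hölder gradients.
- **(H2)** If the supports of the $g_i$ have bounded overlap, then $\|\sum g_i\|_H^2\lesssim\sum\|g_i\|_H^2$. This also holds for vector-valued functions.
- **(H3)** A bump on $Q$ satisfies $\|\chi\|_H\lesssim s^{-3/2}$, and $\|\chi\,(g-g(c))\|_H\lesssim s^{-1/2}\|g\|_H$ for $c\in Q^*$.

The first is the Sobolev embedding. The second follows from the Gagliardo form of the norm, whose integrands involve boundedly many $g_i$ at a time. For the third, rescale $Q$ to unit size. The rescaled $g-g(c)$ has supremum $\lesssim s\|g\|_H$ on the rescaled $Q^*$, and top-order seminorm $\lesssim s^{3/2}\|g\|_H$. Its $H^\tau$ norm there is thus $\lesssim s\|g\|_H$. Scaling back costs $s^{d/2-\tau}=s^{-3/2}$.

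Write $r=|y-x|$. Let $\mathcal V^k$ be the class of functions $\gamma$ on $\Omega^2$ that are smooth off the diagonal and satisfy $|\partial^\alpha\gamma|\le C_\alpha r^{k-|\alpha|}$ for all $\alpha$. We set them to zero on the diagonal.

**Lemma A.1.** *On $[0,1]^d\times[0,1]^d$, every $\gamma\in\mathcal V^k$ has an expansion*
$$\gamma(x,y)=\sum_{s}\sum_{\nu}t_\nu\,s^k\sum_Q\chi_{Q\nu}(x)\chi'_{Q\nu}(y),\qquad\sum_\nu|t_\nu|\lesssim1.$$
*Here $s\le1$ is dyadic, $Q$ runs over the dyadic cubes of side $s$ whose triple meets $[0,1]^d$, and $\chi_{Q\nu},\chi'_{Q\nu}$ are bumps on $Q$. On $\mathcal X^2$, only scales $s\gtrsim\delta$ contribute.*

*Proof.* Multiply $\gamma$ by smooth partitions of unity subordinate to $\sqrt d\,s<r<4\sqrt d\,s$ and to $x\in3Q$. Each piece is supported well inside $Q^*\times Q^*$ and has derivatives $O(s^{k-|\alpha|})$. Expand it in a real Fourier series on $Q^*\times Q^*$, and multiply by a cutoff in each variable. After division by $s^k$, the coefficients decay faster than any power, uniformly in $s$ and $Q$. They therefore absorb the derivatives of the trigonometric factors. The last claim follows from separation. ∎

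### A.2 The limit kernels

For a symmetric kernel $A$ and $x\ne y$, define the symmetric $2\times2$ matrix $M=M(A)$ by
$$M_{11}=A(x,x),\quad M_{12}=\frac{A(x,y)-A(x,x)}r,\quad M_{22}=\frac{A(x,x)+A(y,y)-2A(x,y)}{r^2}.$$
For $A=u\otimes u$, this is the outer product of $(u(x),(u(y)-u(x))/r)$ with itself.

In (1) we have $A=M_{11}+rM_{12}$ and $D=r\sqrt{\det M}$. If $M\succ0$ and $r\ge0$, then $A+iD$ avoids $(-\infty,0]$, so its argument is smooth in $(r,M)$. Also $D-A\arctan(D/A)$ vanishes to third order at $r=0$. Therefore
$$G(A)=r^3\,\Phi(r,M(A)),\qquad\Phi\text{ smooth on }[0,\infty)\times\{M\succ0\}.\tag{5}$$

Let $T'_\ell$ be the derivative of $T$ at $K_\ell$. Put $\mathcal L_{k\ell}=T'_{\ell-1}\cdots T'_k$, with $\mathcal L_{\ell\ell}$ the identity. For $a\in\mathbb R^p$, write $a(g)=\sum_ia_ig(x_i)$ and $\|a\|_*=\sup_{\|g\|_H\le1}a(g)$. In matrix expressions, kernels and functions are restricted to $\mathcal X$.

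**Lemma A.2.** *Let $1\le k\le\ell\le L$.*

*(a) $K_\ell$ is a linear combination of $1$ and $x\cdot y$ plus an element of $\mathcal V^3$, and $M(K_\ell)\succeq cI$ on $\Omega^2$.*

*(b) There are $\gamma_i\in\mathcal V^i$, independent of $u$, such that*
$$\mathcal L_{k\ell}(u\otimes u)=(c_w/2)^{\ell-k}u(x)u(y)+\gamma_3u(x)^2+\gamma_2u(x)\big(u(y)-u(x)\big)+\gamma_1\big(u(y)-u(x)\big)^2.\tag{6}$$

*(c) $a^\top K_\ell a\asymp\|a\|_*^2$.*

*Proof.* (a) By (2), $M(K_\ell)\succeq cM(K_0)\succeq c'I$. If $K_\ell$ has the stated form, as $K_0$ does, the entries of $M(K_\ell)$ lie in $\mathcal V^0$. Then (5) gives $G(K_\ell)\in\mathcal V^3$, and (1) completes the induction.

(b) Differentiating (5) in $M$ gives the claim for one step. A kernel $A$ that vanishes on the diagonal has $M(A)$ with entries $0$, $A/r$ and $-2A/r^2$. On such kernels, $T'_\ell$ acts as multiplication by an element of $\mathcal V^0$. The form (6) is therefore preserved.

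(c) *Upper bound.* The part spanned by $1$ and $x\cdot y$ contributes $\lesssim\|a\|_*^2$, since affine functions on the cube extend to $H$. By Lemma A.1, it remains to show $\sum_{s,Q}s^3a(\chi_Q)^2\lesssim\|a\|_*^2$ for any bumps $\chi_Q$.

Let $g_s=s^{3/2}\sum_Qc_Q\chi_Q$ and $c_s^2=\sum_Qc_Q^2$, summing over cubes of side $s$. Then $\|g_s\|_{H^m}\lesssim s^{\tau-m}c_s$ for integers $0\le m\le d+4$, and for real $m$ in this range by interpolation. For $s'\le s$,
$$|\langle g_s,g_{s'}\rangle_H|\le\|g_s\|_{H^{\tau+1}}\|g_{s'}\|_{H^{\tau-1}}\lesssim(s'/s)\,c_sc_{s'}.$$
Hence $\|\sum_sg_s\|_H^2\lesssim\sum_sc_s^2$, and duality gives the claim.

*Lower bound.* By (2), it suffices to treat $\ell=1$. For a unit vector $v$, put $h_v(t)=\sum_ia_i\sigma(v\cdot x_i-t)$. Restricting the first-layer weights to norm between 1 and 2 gives
$$a^\top K_1a\gtrsim\int_{S^{d-1}}\int_{|t|\le\sqrt d+1}h_v(t)^2\,dt\,dv.$$
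The distribution $h_v''=\sum_ia_i\delta_{v\cdot x_i}$ is supported in $[-\sqrt d,\sqrt d]$, so the inner integral is $\gtrsim\|h_v''\|^2_{H^{-2}(\mathbb R)}$. With $\hat a(\xi)=\sum_ja_je^{-i\xi\cdot x_j}$, polar coordinates yield
$$a^\top K_1a\gtrsim\int|\hat a(\xi)|^2(1+|\xi|^2)^{-2}|\xi|^{1-d}d\xi\ge\int|\hat a(\xi)|^2(1+|\xi|^2)^{-\tau}d\xi\asymp\|a\|_*^2.\qquad∎$$

Let $W=K_L^{-1/2}\in\mathbb R^{p\times p}$ be the whitening matrix. Define the local distance from affine functions by
$$\beta(g;x)=\inf_{l\text{ affine}}\ \sup_{B(x,2\delta)}|g-l|.$$
Expanding $(g-g(x))(h-h(x))$ gives the product rule
$$\beta(gh;x)\le|g(x)|\beta(h;x)+|h(x)|\beta(g;x)+\operatorname{osc}g\cdot\operatorname{osc}h,\tag{7}$$
with oscillations taken over $B(x,2\delta)$.

**Lemma A.3.** *Let $g$ take values in a Hilbert space. Then $|Wg|\lesssim\|g\|_H$. If $g$ is continuous and supported in $\Omega$, then*
$$|Wg|^2\lesssim\delta^{-d-3}\int\beta(g;x)^2dx.\tag{8}$$

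*Proof.* The first claim is dual to Lemma A.2(c), applied to each coordinate.

For (8), let $\phi_\delta$ be an even smooth mollifier supported in $B(0,\delta)$. Let $\eta$ be smooth and supported in $B(0,1/2)$, with $\eta(0)=1$. The function
$$\tilde g=g*\phi_\delta+\sum_i(g-g*\phi_\delta)(x_i)\,\eta\big((\cdot-x_i)/\delta\big)$$
agrees with $g$ on $\mathcal X$. The construction is local and reproduces affine functions, so $|\nabla^k\tilde g(x)|\lesssim\delta^{-k}\beta(g;x)$ for $2\le k\le d+4$. Since $2\le\tau\le d+4$, interpolation and the Poincaré inequality bound $\|\tilde g\|_H^2$ by the right side of (8). ∎

### A.3 Linearization

Let $\Delta_k=\hat K_k-T(\hat K_{k-1})$ be the sampling error of layer $k$. Define $R_\ell$ by
$$\hat K_\ell=K_\ell+\sum_{k=1}^\ell\mathcal L_{k\ell}\Delta_k+R_\ell.\tag{9}$$
For $\omega$ uniform on $S^d$, put $u_\omega(x)=\sigma\big(\omega\cdot(\sqrt{c_b},\sqrt{c_w/d}\,x)\big)$. A first-layer neuron is $u_\omega$ times the length of an independent standard Gaussian vector in $\mathbb R^{d+1}$.

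**Lemma A.4.** *We have $\mathbb E\|WR_\ell W\|_2^2\lesssim\varepsilon^2$. For all sufficiently small $t>0$, the kernel*
$$R_{t,\omega}=T^{L-1}(K_1+t\,u_\omega\otimes u_\omega)-K_L-t\,\mathcal L_{1L}(u_\omega\otimes u_\omega)$$
*satisfies $\mathbb E\|WR_{t,\omega}W\|_2^2\lesssim t^4P^3$.*

*Proof.* Call $\partial A=(A,\nabla_xA,\nabla_yA,\nabla_x\nabla_yA)$ the *jet* of $A$. At fixed points, almost surely no preactivation vanishes, and the jet of $u\otimes u$ is $j(x)j(y)^\top$ with $j=(u,\nabla u)$. Neurons are Lipschitz, and the singular terms in (5) and (6) vanish on the diagonal together with their jets. Thus, for the kernels below, increments along segments are integrals of jets.

For random kernels on $\Omega^2$, set
$$|A|_q=\sup_{x,y}\|\partial A(x,y)\|_{L^q},\qquad [A]_q=|A|_q+\sup\frac{\|\partial A(x,y)-\partial A(x',y')\|_{L^q}}{(|x-x'|+|y-y'|+\delta)^{1/2}}.$$

*Step 1: sampling errors.* Let $h=|x-x'|+\delta$, so $nh\ge1$. Suppose $X_1,\dots,X_n$ are i.i.d. given the first $\ell-1$ layers, and $\|\mathbb E_{\ell-1}|X_1|^m\|_{L^q}\lesssim h$ for all finite $m,q\ge2$. Rosenthal's inequality gives
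$$\Big\|\frac1n\sum_i(X_i-\mathbb E_{\ell-1}X_i)\Big\|_{L^q}\lesssim\sqrt{h/n}+\frac{(nh)^{1/q}}n\lesssim\sqrt{h/n}.\tag{10}$$

We claim that a neuron $u=\sigma(z)$ of layer $\ell$ satisfies, for all finite $m,q\ge2$,
$$\|j(y)\|_{L^q}\lesssim1,\qquad\big\|\mathbb E_{\ell-1}\big[|j(x)-j(x')|^m(1+|j(y)|)^m\big]\big\|_{L^q}\lesssim h.$$
The conditional variances of $(z(y),\nabla z(y))$, of $z(x)-z(x')$, and of $\nabla z(x)-\nabla z(x')$ are respectively $O(1)$, $O(h^2)$ and $O(h)$ in every $L^q$. This is immediate in layer 1. In later layers these variances are empirical averages over the previous layer, so the bounds follow from the claim for that layer, using (10) for the last one. Next,
$$|j(x)-j(x')|\le|z(x)-z(x')|+|\nabla z(x)-\nabla z(x')|+|\nabla z(x')|\,\mathbf 1\{z(x)z(x')\le0\}.$$
The first two terms contribute $O(h^{m/2})=O(h)$. For the third, integrate first over the bias of $z$. The indicator confines it to an interval of length $|z(x)-z(x')|$, and a Gaussian density times a polynomial is bounded. This contributes $O(h)$ and proves the claim.

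Apply (10) to $(j(x)-j(x'))j(y)^\top$, and with $h=1$ to $j(x)j(y)^\top$. We obtain $[\Delta_\ell]_q\lesssim n^{-1/2}$ for all finite $q$.

*Step 2: Taylor expansion.* Put $e=(y-x)/r$ and $\bar u=\int_0^1\nabla u(x+t(y-x))\,dt$. For $A=u\otimes u$, let $J_A(x,y)$ be the outer product of $(u(x),\bar u,\nabla u(x),\nabla u(y))$ with itself. Its entries are averages of $\partial A$ over pairs of points of the segment $[x,y]$. This defines $J_A$ for general $A$, and $J_A$ inherits the bounds expressed by $|A|_q$ and $[A]_q$.

The divided difference $\lambda=(u(y)-u(x))/r=e\cdot\bar u$ satisfies
$$r\nabla_x\lambda=\lambda e-\nabla u(x),\qquad r\nabla_y\lambda=\nabla u(y)-\lambda e.$$
It follows that $M$, $r\nabla_xM$, $r\nabla_yM$ and $r^2\nabla_x\nabla_yM$ are linear in $J_A$, with coefficients polynomial in $(r,e)$. Differentiating (5) gives
$$\partial G(A)=r\,\Psi(r,e,J_A),$$
with $\Psi$ smooth wherever $M\succ0$.

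By Lemma A.2(a), we can cut $\Psi$ off smoothly while keeping this formula valid for $|J_A-J_{K_\ell}|\le c$. Then $r\Psi$ and all its derivatives in $J$ are bounded and Lipschitz in $(y-x,J)$, because the factor $r$ compensates for the derivative of $e$. The function $J_{K_\ell}$ is also Lipschitz. Hence $T'_\ell$ is bounded for both $|\cdot|_q$ and $[\cdot]_q$.

The first-order Taylor remainder of $r\Psi$ at $J_{K_\ell}$, with increment $J$, is $O(|J|^2)$. Between two pairs of points it changes by at most a constant times
$$(|J|+|J'|)\,|J-J'|+|J|^2(|x-x'|+|y-y'|).$$
So, as long as the cutoff is inactive, $\mathcal R_\ell(A)=T(K_\ell+A)-K_{\ell+1}-T'_\ell A$ satisfies
$$|\mathcal R_\ell(A)|_q\lesssim|A|_{2q}^2,\qquad[\mathcal R_\ell(A)]_q\lesssim|A|_{q_1}[A]_{q_2},\qquad\tfrac1q=\tfrac1{q_1}+\tfrac1{q_2}.\tag{11}$$

For $A_\ell=\hat K_\ell-K_\ell$ we have $A_1=\Delta_1$, $R_1=0$, and
$$A_{\ell+1}=\Delta_{\ell+1}+T'_\ell A_\ell+\mathcal R_\ell(A_\ell),\qquad R_{\ell+1}=T'_\ell R_\ell+\mathcal R_\ell(A_\ell).$$
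Suppose $[A_\ell]_q\lesssim n^{-1/2}$ for all finite $q$. At a fixed $(x,y)$, the cutoff is then active with probability smaller than any power of $1/n$, and all jets have bounded moments by Step 1. This event adds at most $O(n^{-2}\delta^{-1/2})=O(1/n)$ to (11). Induction gives $[A_\ell]_q\lesssim n^{-1/2}$ and $[R_\ell]_q\lesssim1/n$.

For $A=t\,u_\omega\otimes u_\omega$ we have $|A|_\infty+[A]_2\lesssim t$, since the kink separates $x$ from $x'$ with probability $O(|x-x'|)$. For small $t$ the cutoff is never active. Iterating (11), with $(q_1,q_2)=(\infty,2)$ in the second bound, gives $[R_{t,\omega}]_2\lesssim t^2$.

*Step 3: whitening.* Let $g$ be Hilbert-valued with $|g|+|\nabla g|\lesssim1$ on $\Omega$. Applying (7) and (8) to $\chi_0g$ gives $|Wg|^2\lesssim\delta^{-d-1}$. If also $|\nabla g(x)-\nabla g(x')|\lesssim(|x-x'|+\delta)^{1/2}$, they give $|Wg|^2\lesssim\delta^{-d}$.

For a random kernel $R$, apply the first bound in $y$, with values in $L^2(\mathbb P)$, to $R(x,\cdot)$, to $\nabla_xR(x,\cdot)$, and to the increments of the latter in $x$. Then apply the second bound to $x\mapsto WR(x,\cdot)$. This yields
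$$\mathbb E\|WRW\|_2^2\lesssim\delta^{-2d-1}[R]_2^2\le P^3[R]_2^2,$$
which proves both claims. ∎

### A.4 The contribution of one neuron

For constants $\kappa_k$ to be chosen, let $\mathcal E_k$ be the event that $T(\hat K_{k-1})\preceq\kappa_kK_L$ on $\mathcal X$. It depends only on the first $k-1$ layers.

**Lemma A.5.** *Let $u$ be a neuron of layer $k\le\ell$, and put $\Xi=W\mathcal L_{k\ell}(u\otimes u)W$. On $\mathcal E_k$, for every symmetric matrix $U$ and every finite $q$,*
$$\mathbb E_{k-1}\|\Xi U\|_1^2\lesssim P^{3/2}\|U\|_4^2,\qquad\mathbb E_{k-1}\|\Xi\|_2^q\lesssim P^q.\tag{12}$$
*The constants may depend on $\kappa_k$.*

*Proof.* Condition on the first $k-1$ layers.

*Step 1: a regular extension.* The matrix $\Xi$ depends only on $u|_{\mathcal X}$. Write the preactivation on $\mathcal X$ as $b+z_0$, where $b$ is the bias. By (2) and Lemma A.2(c), on $\mathcal E_k$,
$$\mathbb E\,a(u)^2+\mathbb E\,a(z_0)^2\lesssim\|a\|_*^2\qquad(a\in\mathbb R^p).\tag{13}$$
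Extend $z_0$ by minimum-norm interpolation in $H$, and from now on let $z=b+z_0$ and $u=\sigma(z)$ refer to this extension. Interpolation is an orthogonal projection in $H$. So by (13), every unit-norm linear functional on $H$ has variance $O(1)$ when applied to $z_0$.

Let $o_r(x)$ be the oscillation of $\nabla z$ on $B(x,r)$. Let $N=1+\sup(|z|+|\nabla z|)$, with the supremum over the 8-neighborhood of $\Omega$. By (H1), Dudley's bound and Gaussian concentration,
$$\|o_r(x)\|_{L^q}\lesssim\sqrt r,\qquad\|N\|_{L^q}\lesssim1.$$

*Step 2: the kink.* We show that $Y=\delta^{-3}\int_\Omega\beta(u;x)^2dx$ has bounded moments of all orders. Let $Z=\{x\in\Omega:|z(x)|\le2\delta|\nabla z(x)|\}$. Comparing $z$ with its tangent plane gives
$$\beta(u;x)\lesssim\delta\,o_{2\delta}(x)+\delta|\nabla z(x)|\mathbf 1_Z(x).$$
The first term contributes $O(1)$ to $\|Y\|_{L^q}$. So do the points of $Z$ with $|\nabla z(x)|\le4o_\delta(x)$.

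To each remaining $x\in Z$, assign the largest radius $r=2^i\delta<2$, $i\ge0$, for which $o_r(x)<|\nabla z(x)|/4$. For each $r$, cover $\Omega$ by $O(r^{-d})$ fixed balls of diameter $r$. Suppose such a ball $B$, with center $c_B$, contains a point $x$ of assigned radius $r$. Then:

- On $B$, we have $|\nabla z|\le\frac54|\nabla z(x)|$, and $z$ has slope at least $\frac34|\nabla z(x)|$ in the direction of $\nabla z(x)$. Hence $\operatorname{vol}(Z\cap B)\lesssim\delta r^{d-1}$.
- $|z(c_B)|\le3rN$.
- If $r<1$, maximality gives $|\nabla z(x)|\le4o_{3r}(c_B)$.

The remaining contribution to $Y$ is therefore at most a constant times
$$N^2+\sum_{r<1}\sum_Br^{d-1}o_{3r}(c_B)^2\,\mathbf 1\{|z(c_B)|\le3rN\}.$$
Because of the bias, $z(c_B)$ has bounded density. Splitting on $N\le r^{-1/2}$ shows that each indicator has expectation $O(\sqrt r)$. By Hölder's inequality, the double sum has $L^q$ norm $\lesssim\sum_rr^{1/(4q)}\lesssim1$.

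*Step 3: decomposition by scale.* Expand $\gamma_1,\gamma_2,\gamma_3$ in (6) by Lemma A.1. Discard the cubes with $Q^*\cap\mathcal X=\emptyset$. For the others, choose $c_Q\in Q^*\cap\mathcal X$ and put
$$u_Q=u(c_Q),\qquad v_Q=(u-u_Q)/s.$$
Substitute $u=u_Q+sv_Q$. At each dyadic scale $\delta\lesssim s\le1$, we obtain a combination, with total absolute weight $O(1)$, of kernels of two types and their transposes:
$$\text{(I)}\ \ s^3\sum_Q(\chi_Qv_Q)\otimes(\chi'_Qv_Q),\qquad\text{(II)}\ \ s^3\sum_Q\chi_Q\otimes(\chi'_Qg_Q),\quad g_Q\in\{u_Q^2,\,u_Qv_Q,\,v_Q^2\}.$$
For these $g_Q$, and also for $g_Q=v_Q$, rule (7) gives
$$\beta(\chi_Qg_Q;x)\lesssim N^2\big(\beta(u;x)/s+\delta^2/s^2\big)$$
within distance $2\delta$ of $Q^*$, and zero elsewhere. These neighborhoods have bounded overlap. By (8),
$$s^3\sum_Q|W(\chi_Qg_Q)|^2\lesssim\Lambda_s:=N^4P\,(sY+\delta/s).\tag{14}$$
By Step 2, $\|\Lambda_s\|_{L^q}\lesssim\lambda_s:=P(s+\delta/s)\lesssim P$.

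Write $\Xi_s$ for the whitened matrix of one such kernel. We claim that
$$\mathbb E\|\Xi_sU\|_1^2\lesssim\lambda_s\sqrt P\,\|U\|_4^2,\qquad\|\Xi_s\|_2\lesssim\Lambda_s+\Lambda_s^{1/2}.\tag{15}$$

*Type II.* Lemma A.3, (H2), (H3) and (14) give $\|\Xi_s\|_2^2\lesssim\Lambda_s$. Now use $\|\Xi_sU\|_1\le\|\Xi_s\|_2\|U\|_2$ and $\|U\|_2^2\le\sqrt p\,\|U\|_4^2$. The same argument covers the transpose.

*Type I.* Here $\Xi_s=\sum_Q\varphi_Q\varphi_Q'^\top$, with $\varphi_Q=s^{3/2}W(\chi_Qv_Q)$ and $\varphi'_Q$ defined likewise. Put $\Gamma=\sum_Q\varphi'_Q\varphi_Q'^\top$. By (14) and Cauchy–Schwarz,
$$\|\Xi_s\|_2+\operatorname{tr}\Gamma\lesssim\Lambda_s,\qquad\|\Xi_sU\|_1^2\lesssim\Lambda_s\operatorname{tr}(U^2\Gamma).$$

We next show that $\mathbb E\Gamma\preceq CI$. Let $\theta$ be a unit vector and $a=W\theta$, so $\|a\|_*\lesssim1$. Then $\theta\cdot\varphi_Q'=l_Q(u)$, where
$$l_Q(g)=s^{1/2}a\big(\chi'_Q(g-g(c_Q))\big).$$
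This functional depends only on $g|_{\mathcal X}$. By (13), $\mathbb E\,l_Q(u)^2\lesssim l_Q(h_Q)^2$ for some $h_Q$ with $\|h_Q\|_H=1$. Whenever $\sum_Qt_Q^2=1$, (H2) and (H3) give
$$\sum_Qt_Ql_Q(h_Q)\le\|a\|_*\Big\|\sum_Qt_Qs^{1/2}\chi'_Q\big(h_Q-h_Q(c_Q)\big)\Big\|_H\lesssim1.$$
Thus $\theta^\top\mathbb E\Gamma\,\theta\lesssim1$.

Let $\Gamma_0=\mathbb E[\Gamma;\Lambda_s\le\lambda_s]$, and $\Gamma_i=\mathbb E[\Gamma;\,2^{i-1}\lambda_s<\Lambda_s\le2^i\lambda_s]$ for $i\ge1$. Since $0\preceq\Gamma_i\preceq CI$, the fifth moment of $\Lambda_s$ gives $\|\Gamma_i\|_2^2\lesssim\operatorname{tr}\Gamma_i\lesssim2^{-4i}\lambda_s$. Therefore
$$\mathbb E[\Lambda_s\operatorname{tr}(U^2\Gamma)]\le\sum_i2^i\lambda_s\|\Gamma_i\|_2\|U\|_4^2\lesssim\lambda_s^{3/2}\|U\|_4^2,$$
which proves (15).

The term $u\otimes u$ in (6) is handled as Type I with the single vector $Wu$. Indeed, $|Wu|^2\lesssim\Lambda_1$ by (8) applied to $\chi_0u$, and $\mathbb E[Wu(Wu)^\top]\preceq CI$ by (13). Finally, $\sum_s(s+\delta/s)^{1/2}\lesssim1$, so Minkowski's inequality turns (15) into (12). ∎

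### A.5 Proof of Theorem 4.2

**Lemma A.6.** *Let $S$ be a sum of at most $Ln$ symmetric $p\times p$ martingale differences $\xi_i$. Suppose that, given the past, for all symmetric $U$ and finite $q$,*
$$\mathbb E\|\xi_iU\|_1^2\lesssim\frac\varepsilon n\|U\|_4^2,\qquad\mathbb E\|\xi_i\|_2^q\lesssim(P/n)^q.$$

*(a) Then $\mathbb E\|S\|_4^4\lesssim\varepsilon^2$.*

*(b) Suppose a random covariance matrix $\Sigma$ equals $I+S+R$ outside an event of probability $O(\varepsilon^2)$, where $\mathbb E\|R\|_2^2\lesssim\varepsilon^2$. Then $d_H(\mathbb E\,\mathcal N(0,\Sigma),\mathcal N(0,I))\lesssim\varepsilon$.*

*Proof.* (a) For symmetric matrices,
$$\operatorname{tr}(U+\xi)^4\le\operatorname{tr}U^4+4\operatorname{tr}U^3\xi+8\|\xi U\|_2^2+3\|\xi\|_2^4.$$
Apply this to the successive partial sums, whose fourth moments are at most $m=\mathbb E\|S\|_4^4$. We get $m\lesssim\varepsilon\sqrt m+P^4/n^3$. Since $P^4/n^3\le\varepsilon^2$, the claim follows.

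(b) We may assume $\varepsilon$ is small, so $n$ is large and $P\le n^{2/3}$. Replace $\xi_i$ by $\xi_i\mathbf 1\{\|\xi_i\|_2\le n^{-1/4}\}$ minus its conditional mean. This preserves the hypotheses. By the moment bound with $q=36$, it changes $S$ by $O(n^{-2})$ in Frobenius norm outside an event of probability $O(n^{-2})$.

Stop the new martingale when its 4-norm first exceeds $1/4$, and call the result $\bar S$. By (a) and Doob's inequality, stopping occurs with probability $O(\varepsilon^2)$. Also $\|\bar S\|_4\le1/2$ and $\mathbb E\|\bar S\|_4^4\lesssim\varepsilon^2$. By (3) and convexity,
$$d_H^2\big(\mathbb E\,\mathcal N(0,\Sigma),\mathbb E\,\mathcal N(0,I+\bar S)\big)\lesssim\varepsilon^2.$$

Let $\bar S'$ be an independent copy, and put $X=\operatorname{tr}\bar S\bar S'$. Since $\|\bar S\bar S'\|_2\le\|\bar S\|_4\|\bar S'\|_4\le1/4$, the series for $\log\det$ gives
$$\det(I-\bar S\bar S')^{-1/2}\le e^{X/2}\big(1+\|\bar S\|_4^2\|\bar S'\|_4^2\big).$$
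Given $\bar S'$, the variable $X$ is a martingale sum. Its increments are at most $n^{-1/4}p^{1/4}\lesssim1$, and their conditional variances sum to $O(\varepsilon\|\bar S'\|_4^2)$. Hence, for $\lambda\in\{1/2,1\}$,
$$\mathbb Ee^{\lambda X}\le\mathbb E\exp\big(C\varepsilon\|\bar S'\|_4^2\big)\le1+C'\varepsilon^2.$$
By (4) and Cauchy–Schwarz, the $\chi^2$ divergence of $\mathbb E\,\mathcal N(0,I+\bar S)$ from $\mathcal N(0,I)$ is at most $C'\varepsilon^2+(\mathbb Ee^X)^{1/2}\,\mathbb E\|\bar S\|_4^4\lesssim\varepsilon^2$. ∎

We now apply this to the network. Put $S_{k\ell}=\mathbf 1_{\mathcal E_k}W(\mathcal L_{k\ell}\Delta_k)W$, and reveal the neurons one at a time, layer by layer. By Lemma A.5, each $S_{k\ell}$ satisfies the hypotheses of Lemma A.6, and so does $S=\sum_kS_{kL}$.

Choose $\kappa_0$ with $K_\ell\preceq\kappa_0K_L$ for $1\le\ell\le L$. Since $T(\hat K_{\ell-1})=\hat K_\ell-\Delta_\ell$, (9) gives, on $\mathcal E_1\cap\dots\cap\mathcal E_{\ell-1}$,
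$$WT(\hat K_{\ell-1})W\preceq\Big(\kappa_0+\sum_{k<\ell}\|S_{k\ell}\|_4+\|WR_\ell W\|_2\Big)I.$$
For $\kappa_\ell\ge\kappa_0+1$, Lemmas A.4 and A.6(a) therefore yield
$$\mathbb P(\mathcal E_1\cap\dots\cap\mathcal E_{\ell-1}\cap\mathcal E_\ell^c)\le C(\kappa_1,\dots,\kappa_{\ell-1})\,\frac{\varepsilon^2}{(\kappa_\ell-\kappa_0)^2}.\tag{$*$}$$

Let $\Sigma=W\hat K_LW$ and $\mathcal E=\bigcap_\ell\mathcal E_\ell$. On $\mathcal E$ we have $\Sigma=I+S+WR_LW$. Taking every $\kappa_\ell=\kappa_0+1$ gives $\mathbb P(\mathcal E^c)\lesssim\varepsilon^2$. The law of $Wf$ is $\mathbb E\,\mathcal N(0,\Sigma)$, so Lemma A.6(b) proves the theorem. ∎

The same choice of constants gives
$$\mathbb P(\|\Sigma-I\|_4>t)\lesssim\varepsilon^2/t^4\qquad(0<t\le1).\tag{16}$$
If $\varepsilon$ is only bounded by a constant, ($*$) lets us choose $\kappa_2,\dots,\kappa_L$ successively so that $\mathbb P(\mathcal E^c)$ is as small as we wish, keeping $\kappa_1=\kappa_0+1$. In particular, $\|\Sigma-I\|_4$ is then bounded in probability.

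### A.6 Proof of Theorem 4.3

Now $p\asymp P$, and constants may depend on the density. The upper bound is Theorem 4.2.

**Test directions.** Let $\varphi_\omega=Wu_\omega$. The function $u_\omega$ is affine on either side of a hyperplane, whose $2\delta$-neighborhood in $\Omega$ has volume $O(\delta)$. Also $|u_\omega-u_{\omega'}|\lesssim|\omega-\omega'|$ on $\Omega$. Thus (7) and (8) give
$$|\varphi_\omega|\le C_0\sqrt P,\qquad|\varphi_\omega-\varphi_{\omega'}|\lesssim\sqrt P\,|\omega-\omega'|/\delta.$$
The matrix $\mathbb E\varphi_\omega\varphi_\omega^\top$ is a constant multiple of $W(K_1-c_b\mathbf 1\mathbf 1^\top)W$. By Lemma A.2(c) and $c_b\mathbf 1\mathbf 1^\top\preceq K_L$, it is $\preceq CI$ and has trace at least $cp-C$.

Put $\psi_\omega=\varphi_\omega/(C_0\sqrt P)$, so that $|\psi_\omega|\le1$ and $\mathbb E\psi_\omega\psi_\omega^\top\preceq CI/P$. For symmetric $U$, define $\mathcal FU\in L^2(S^d)$ by $(\mathcal FU)(\omega)=\psi_\omega^\top U\psi_\omega$. Then
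$$\|\mathcal FU\|^2\le\mathbb E|U\psi_\omega|^2\lesssim\|U\|_2^2/P.\tag{17}$$

**Lemma A.7.** *Let $m=3\sqrt P\,\|\mathcal F(\Sigma-I)\|^2$. There is $c_1>0$ such that, for every fixed $\bar\varepsilon$, we have $\mathbb P(m\ge c_1\varepsilon)\to1$ as $P\to\infty$, uniformly over $\mathcal X$ and over $n$ with $\varepsilon\le\bar\varepsilon$.*

*Proof.* Note that $n\ge P$ for large $P$. Let $\Xi_\omega=W\mathcal L_{1L}(u_\omega\otimes u_\omega)W$ and $t=P^{-3/4}$. Iterating (2) gives $T^{L-1}(K_1+t\,u_\omega\otimes u_\omega)\succeq ct\,u_\omega\otimes u_\omega$. After whitening, this implies
$$\Xi_\omega\succeq c\,\varphi_\omega\varphi_\omega^\top-P^{3/4}\big(1+\|WR_{t,\omega}W\|_2\big)I.$$
By the trace bound above and Lemma A.4, a set of $\omega$ of probability at least $c$ has both $|\varphi_\omega|^2\ge cP$ and $\|WR_{t,\omega}W\|_2\le C$. For such $\omega$, and for $|\omega'-\omega|\le c'\delta$, we get $\psi_{\omega'}^\top\Xi_\omega\psi_{\omega'}\gtrsim P$ once $P$ is large. This cap of directions has measure $\gtrsim1/P$. Hence the matrix $\Xi$ of a first-layer neuron satisfies $\mathbb E\|\mathcal F\Xi\|^2\gtrsim P$.

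By (17), the adjoint satisfies $\|\mathcal F^*g\|_4\le\|\mathcal F^*g\|_2\lesssim\|g\|/\sqrt P$. So for a neuron of any layer $k$, on $\mathcal E_k$, (12) gives
$$\mathbb E_{k-1}\langle\mathcal F\Xi,g\rangle^2\lesssim\sqrt P\,\|g\|^2,\qquad\mathbb E_{k-1}\|\mathcal F\Xi\|^4\lesssim P^2.\tag{18}$$
In the first layer, this shows $\|\mathbb E\mathcal F\Xi\|^2\lesssim\sqrt P$. The centered variables $\zeta_i=\mathcal F\Xi_i-\mathbb E\mathcal F\Xi_i$ therefore satisfy
$$\mathbb E\|\zeta_1\|^2\asymp P,\qquad\mathbb E\|\zeta_1\|^4\lesssim P^2,\qquad\mathbb E\langle\zeta_1,\zeta_2\rangle^2\lesssim P^{3/2}.$$
Let $F_1=\mathcal FS_{1L}=(c_w/n)\sum_i\zeta_i$. Then $\|F_1\|^2$ has mean $\gtrsim P/n$ and variance $\lesssim P^2/n^3+P^{3/2}/n^2$. Thus $\|F_1\|^2\ge cP/n$ with probability tending to one, where $c$ does not depend on $\bar\varepsilon$.

Let $g=F_1/\|F_1\|$, with $g=0$ if $F_1=0$. It depends only on the first layer. On $\mathcal E$,
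$$\|\mathcal F(\Sigma-I)\|\ge\|F_1\|-\Big|\sum_{k\ge2}\langle\mathcal FS_{kL},g\rangle\Big|-\|\mathcal F(WR_LW)\|.$$
By (18), the middle term has second moment $O(\sqrt P/n)$. By (17) and Lemma A.4, the last has second moment $O(P^2/n^2)$. Both are $o(P/n)$ for fixed $\bar\varepsilon$ and $\kappa_2,\dots,\kappa_L$. Since these constants can be chosen to make $\mathbb P(\mathcal E^c)$ arbitrarily small, the lemma follows. ∎

**The statistic.** Write $h_2(t;v)=t^2-v$ and $h_4(t;v)=t^4-6vt^2+3v^2$. Define
$$\Theta(y)=\sqrt P\;\mathbb E_\omega\,h_4\big(\psi_\omega\cdot y;|\psi_\omega|^2\big).$$
We have $h_4(t;v)=h_4(t;v+F)+6Fh_2(t;v+F)+3F^2$. Take $F=\mathcal F(\Sigma-I)(\omega)$. For $y\sim\mathcal N(0,\Sigma)$, orthogonality of Hermite polynomials and Cauchy–Schwarz give
$$\mathbb E[\Theta\mid\Sigma]=m,\qquad\operatorname{Var}(\Theta\mid\Sigma)\le24V+24m\sqrt V,\tag{19}$$
where $V=P\,\mathbb E_{\omega,\omega'}(\psi_\omega^\top\Sigma\psi_{\omega'})^4$.

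For symmetric $U$, we have $\mathbb E_{\omega,\omega'}(\psi_\omega^\top U\psi_{\omega'})^4\lesssim\|U\|_{\rm op}^2\|U\|_2^2/P^2$. Apply this to $I$ and to $\Sigma-I$. Together with (17), it gives
$$V\lesssim1+\|\Sigma-I\|_4^4/\sqrt P,\qquad m\lesssim\|\Sigma-I\|_4^2.\tag{20}$$
In particular, under $\nu=\mathcal N(0,I)$, the statistic has mean zero and variance $O(1)$.

**Small $\varepsilon$.** Let $\mu$ be the mixture obtained by replacing $\Sigma$ with $I$ when $\|\Sigma-I\|_4>1$. By (16), $\mu$ is within $O(\varepsilon^2)$ of the law of $Wf$ in TV. Theorem 4.2 then gives $d_H(\mu,\nu)\lesssim\varepsilon$.

For $P$ large and $\varepsilon$ small, Lemma A.7 and $m\ge0$ give $\int\Theta\,d\mu\ge c_1\varepsilon/2$. By (19), (20) and Gaussian hypercontractivity, $\int\Theta^4\,d(\mu+\nu)\lesssim1$. Split at $|\Theta|=a$ and apply Cauchy–Schwarz to the tail:
$$\frac{c_1\varepsilon}2\le\int\Theta\,d(\mu-\nu)\le2a\,d_{\rm TV}(\mu,\nu)+\frac{C}{a}\,d_H(\mu,\nu).$$
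Taking $a$ to be a large constant gives $d_{\rm TV}(\mu,\nu)\gtrsim\varepsilon$. Hence there is $\varepsilon_0>0$ such that
$$\mathrm{TV}(n,\mathcal X)\ge c\varepsilon-C\varepsilon^2\gtrsim\varepsilon\qquad\text{for }\varepsilon\le\varepsilon_0\text{ and }P\text{ large}.\tag{21}$$

**Fixed large $\varepsilon$.** Let $\varepsilon=\bar\varepsilon\ge1$ and $n\to\infty$. Since $\|\Sigma-I\|_4$ is bounded in probability, with probability tending to one we have $V\le C$ and $m\ge c_1\bar\varepsilon$. Here $C$ does not depend on $\bar\varepsilon$. Apply Chebyshev's inequality to the test $\{\Theta>c_1\bar\varepsilon/2\}$ under both laws. By (19),
$$\liminf_{n\to\infty}\mathrm{TV}(n,\mathcal X)\ge1-C/\bar\varepsilon.\tag{22}$$

**Thinning.** Let $\delta\le\delta'\le1$. A ball of radius $\delta'$ contains at most $(3\delta'/\delta)^d$ points of $\mathcal X$, so a maximal $\delta'$-separated subset has density $3^{-d}\rho$. We take the constants in (21) and (22) for this density. Passing to a subset cannot increase TV.

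If $\varepsilon>\varepsilon_0$ and $n$ is large, choose $\delta'$ with $(\delta')^{-3d/2}=\varepsilon_0n$. Then (21) gives $\mathrm{TV}(n,\mathcal X)\ge c$, which completes the lower bound. If $n\to\infty$ and $\varepsilon\to\infty$, choose $(\delta')^{-3d/2}=\bar\varepsilon n$, apply (22), and let $\bar\varepsilon\to\infty$. This gives $\mathrm{TV}(n,\mathcal X)\to1$. ∎
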